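\documentclass[amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A cavity formula and a locality theorem for random multi-index matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider weighted matchings in sparse random hypergraphs whose hyperedges are drawn independently, at arbitrary inhomogeneous Poisson rates. We assume that hyperedge sizes, weights and mean degrees are bounded, and that mean codegrees tend to zero. We prove that the free energy is then given by a hierarchical cavity formula of the M\'ezard--Parisi type, with no hypothesis of symmetry or expansion. We deduce that the free energy and the maximum weight of a matching, per node, depend only on the local weak limit. For graphs such locality needs no randomness, whereas it fails for general hypergraphs. As an application, the $d$-partite and simple $d$-index matching problems with uniform or exponential costs have the same rescaled optimum for every $d$, as predicted by Martin, M\'ezard and Rivoire. This optimum is the supremum of the cavity bounds over all finite numbers of replica symmetry breaking steps. We do not decide whether it reduces to their frozen one-step value.
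\end{abstract}

\maketitle

\section{Introduction}

Random optimization problems are among the few places where the predictions of spin glass theory can be confronted with proofs. The best understood example is the assignment of $M$ tasks to $M$ agents with independent uniform costs. Its mean optimal cost tends to $\pi^2/6$, a value computed with the replica and cavity methods~\cite{MP85} and established by Aldous~\cite{Aldous}. This success reflects a general property of graphs: matchings are {\it local}. If two large sparse graphs look alike in a bounded neighborhood of a typical vertex, their largest matchings have nearly the same density~\cite{EL,BLS}.

Martin, M\'ezard and Rivoire~\cite{MMR} applied the cavity method to multi-index matching problems, in which pairs are replaced by $d$-tuples. Their analysis rests on two hypotheses. The first is that only the local structure of an instance matters; it allows the $d$-partite and simple versions of the problem to be treated as one model. The second is that the cavity method gives the exact free energy once replica symmetry is broken. Within this framework they argue that the low temperature phase is a frozen glass for $d\geq3$. Neither hypothesis is innocent. Locality is false for general hypergraphs, and the methods that work for $d=2$ do not allow for a glassy phase.

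Here we prove both hypotheses for all sparse random hypergraphs with independent hyperedges, provided that sizes, weights and mean degrees are bounded and mean codegrees are small. The set of allowed hyperedges may be complete or multipartite, may come from a design or a geometry, or may have no regularity at all. The main step shows that, after a small perturbation, the cavity fields entering a typical node are independent in the hierarchical sense of M\'ezard and Parisi~\cite{MP01}. This is obtained in the neighborhood of a single node, without any exchangeability between nodes.

Section~\ref{sec:def} defines the model, states the results and reviews earlier work. Section~\ref{sec:casc} collects properties of the cavity functional, and Sec.~\ref{sec:indep} establishes the independence of the cavity fields. The formula for the free energy is derived in Sec.~\ref{sec:formula} and its locality in Sec.~\ref{sec:local}. Section~\ref{sec:perfect} returns to perfect matchings at zero temperature.

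\section{Multi-index matchings on general hosts}\label{sec:def}

\subsection{Definitions}

Fix an integer $d\geq2$ and a number $B\geq1$. A {\it host} $H$ on $N$ nodes is a finite measure $\Lambda$ on pairs $(a,w)$, where the hyperedge $a$ is a set of between $1$ and $d$ nodes and $w\in[0,B]$ is its weight. We require $\Lambda\{a\ni i\}\leq B$ for every node $i$. The {\it codegree} of the host is
\begin{equation}
\kappa=\max_{i\neq j}\Lambda\{a\ni i,j\}.
\end{equation}
An {\it instance} is a Poisson process of intensity $\Lambda$. A matching $\M$ is a set of disjoint hyperedges of the instance, and need not cover all nodes. We set
\begin{equation}
Z=\sum_{\M}\prod_{a\in\M}w_a,\qquad F(H)=\E\ln Z,
\end{equation}
and call $F$ the free energy, omitting the usual factor $-1/\beta$. The host is {\it homogeneous} with weight measure $\nu$ if all hyperedges have $d$ nodes and $\Lambda\{a\ni i,\ w\in\cdot\,\}=\nu$ for every $i$.

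Instances {\it converge locally} if, for each $r$, the weighted neighborhood of depth $r$ of a uniformly chosen node converges in law. A hypertree is a hypergraph whose factor graph is a tree.

\subsection{The cavity functional}

A {\it tree of depth $K$} is a finite probability space with a filtration $\F_0\subset\dots\subset\F_K$, where $\F_0$ is trivial and $\F_K$ contains all events. We write $E_k$ for expectation given $\F_k$, and $E=E_0$. The symbol $\E$ is kept for all other randomness. With Parisi parameters $m_k=k/K$, define
\begin{equation}\label{eq:Phi}
\Phi_Kf=f,\qquad \Phi_{k-1}f=\frac1{m_k}\ln E_{k-1}e^{m_k\Phi_kf},\qquad \Phi=\Phi_0 .
\end{equation}
A {\it field} is a nonnegative function on a tree. Distinct fields in a formula are taken independent, on the product of their trees with the product filtration. A tree of depth $K$ can be viewed as a tree of depth $qK$, by revealing its level $k$ at level $qk$. This does not change $\Phi$, so fields of different depths can be combined.

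A {\it trial measure} $\mu$ is a finite measure on a set of uniformly bounded fields of a common depth. Let $T_\mu=1+\sum y$, where $y$ runs over a Poisson process of intensity $\mu$. With independent Poisson processes, and for a number or a field $w$, put
\begin{equation}
\begin{split}
V(\mu)&=\E\,\Phi\ln T_\mu,\\
I_w(\mu_1,\dots,\mu_r)&=\E\left[\Phi\ln\left(w+T_{\mu_1}\cdots T_{\mu_r}\right)-\Phi\ln\left(T_{\mu_1}\cdots T_{\mu_r}\right)\right],\\
U(\mu)&=V(\mu)-\int I_y(\mu)\,\mu(dy).
\end{split}
\end{equation}
The first two quantities are the free energy shifts due to a node and to a hyperedge. Given a trial measure $\mu_i$ for each node, the cavity functional is
\begin{equation}\label{eq:P}
\P(H,\boldsymbol\mu)=\sum_iU(\mu_i)+\int I_w(\mu_i:i\in a)\,\Lambda(da,dw),\qquad \P(H)=\inf_{\boldsymbol\mu}\P(H,\boldsymbol\mu).
\end{equation}
The infimum is over all depths. Depth $1$ is the replica symmetric (RS) case, and depth $K$ allows $K-1$ steps of replica symmetry breaking.

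\subsection{Results}

\begin{theorem}\label{th:formula}
For every $\e>0$ there is $\kappa_0=\kappa_0(\e,d,B)>0$ such that every host with $\kappa\leq\kappa_0$ satisfies
$$|F(H)-\P(H)|\leq\e N.$$
For a homogeneous host,
\begin{equation}\label{eq:hom}
\frac{\P(H)}N=\inf_\mu\left[U(\mu)+\frac1d\int I_w(\mu,\dots,\mu)\,\nu(dw)\right].
\end{equation}
\end{theorem}

\begin{theorem}\label{th:local}
Consider hosts with fixed $d$ and $B$ and with $N\to\infty$, whose instances converge locally to a random weighted hypertree. Then $N^{-1}\ln Z$ and $N^{-1}\max_\M\sum_{a\in\M}w_a$ converge in probability to constants that depend only on the law of this hypertree.
\end{theorem}

Some hypothesis of randomness is needed when $d\geq3$. Take as nodes the edges of a cubic graph, and as hyperedges its vertices. Matchings are then independent sets. Random cubic graphs and random bipartite cubic graphs have the same local limit, but their independence ratios are respectively at most $6/13$~\cite{Bollobas} and equal to $1/2$.

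\begin{corollary}
Fix $c>0$. Take $d$-uniform, $D$-regular hypergraphs on $N$ nodes, with $D\to\infty$ and maximum codegree $o(D)$, and keep each hyperedge independently with probability $c/D$. The size of the largest matching, divided by $N$, converges in probability to
$$\inf_{\beta>0}\ \inf_\mu\ \frac1\beta\left[U(\mu)+\frac cd\,I_{e^\beta}(\mu,\dots,\mu)\right],$$
whatever the hypergraphs are.
\end{corollary}

Sparse random versions of partial Steiner triple systems and of partial Latin squares thus have the same optimal density as matchings in the Erd\H{o}s--R\'enyi 3-uniform hypergraph of the same mean degree.

The last result concerns the two problems of Ref.~\cite{MMR}. Let $C_M^{(d)}$ be the minimal cost of a perfect matching in the complete $d$-partite hypergraph with $M$ nodes per part. Let $L_N^{(d)}$ be the same quantity for the complete $d$-uniform hypergraph on $N$ nodes, with $N$ a multiple of $d$.

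\begin{theorem}\label{th:mimp}
Let $d\geq2$, and let the costs be independent and either uniform on $[0,1]$ or exponential with mean $1$. The number
\begin{equation}\label{eq:gamma}
\gamma_d=\sup_{\beta,L>0}\ \sup_\mu\left\{L-\frac1\beta\left[d\,U(\mu)+\int_0^LI_{e^{\beta(L-\xi)}}(\mu,\dots,\mu)\,d\xi\right]\right\}
\end{equation}
is finite, and in $L^1$,
$$M^{d-2}C_M^{(d)}\to\gamma_d,\qquad \frac{N^{d-2}}{(d-1)!}L_N^{(d)}\to\frac{\gamma_d}d.$$
\end{theorem}

\subsection{Physical approach}

Theorem~\ref{th:mimp} contains the relation $\mathcal C^{(d)}=d\,\mathcal L^{(d)}$ predicted in Ref.~\cite{MMR}. To compare values, take depth $1$ and constant fields. Let $\nu$ be the image of the Lebesgue measure on $[0,L]$ under $\xi\mapsto e^{\beta(L-\xi)}$. The RS cavity equation says that $\mu$ is the intensity of $w/(T_1\cdots T_{d-1})$, where $w$ has intensity $\nu$ and the $T_j$ are independent copies of $T_\mu$. At a solution, the square bracket in Eq.~(\ref{eq:gamma}) equals $dV-(d-1)\int I_w\,d\nu$. The expression in braces is then $d$ times the free energy $f_{RS}(\beta)$ of Ref.~\cite{MMR}, at chemical potential $L$ per hyperedge.

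Each RS value is therefore a lower bound on $\gamma_d$. The frozen Ansatz asserts that the best of these bounds is exact, which numerically would give $\gamma_3\simeq3.126$. We do not prove this last assertion.

\subsection{Mathematical approach}

For $d=2$, the cavity predictions were proved in Refs.~\cite{Aldous,Wastlund}, and at positive temperature in Ref.~\cite{Shkrob}. The locality of matchings in graphs is established in Refs.~\cite{EL,BLS}. For $d\geq3$, the nibble method~\cite{nibble} shows that the limit in the Corollary tends to $1/d$ as $c\to\infty$, but does not give its value at fixed $c$. Frankston, Kahn, Narayanan and Park~\cite{FKNP} proved that $\E C_M^{(d)}$ is of order $M^{2-d}$, and we use their theorem in Sec.~\ref{sec:perfect}.

The closest precedents for Theorem~\ref{th:formula} are the recent proofs of the M\'ezard--Parisi formula for diluted spin glasses~\cite{OpenAI,Panchenko26}; see also Ref.~\cite{FdS}. They concern Ising and Potts models whose interactions are placed uniformly at random. We do not use their results, since we need hierarchical independence inside the neighborhood of one node of an arbitrary host.

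Several ideas below are borrowed. The upper bound is an interpolation in the tradition of Refs.~\cite{Guerra,FL,PT}, and the lower bound follows the scheme of Aizenman, Sims and Starr~\cite{ASS}. Coupling a system to an external cascade is a device used by Mourrat~\cite{Mourrat}. Our perturbation argument is related to stochastic stability~\cite{AC} and to the pinning lemma~\cite{pinning}. The node types of Sec.~\ref{sec:local} are a hypergraph version of iterated degree measures, whose relation to branching processes is known for graphons~\cite{types}.

\subsection{Computer science approach}

Maximum 3-dimensional matching is NP-hard to approximate within some constant factor, even with bounded degrees~\cite{Kann}. Algorithms for random costs were studied by Frieze and Sorkin~\cite{FS}. Our results concern the value of the optimum, and give no procedure for finding an optimal matching. They do use two ideas from the analysis of algorithms: fractional solutions can be realized on covers~\cite{Vontobel}, and convex relaxations can be solved approximately by local iterations~\cite{KMW}.

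\section{Properties of the cavity functional}\label{sec:casc}

\subsection{Tilting and cascades}

For a function $f$ on a tree, set
\begin{equation}\label{eq:rho}
\rho_k(f)=\prod_{l=k+1}^K\exp\left[m_l(\Phi_lf-\Phi_{l-1}f)\right].
\end{equation}
Each factor has conditional mean one, so $E_s\rho_k(f)$ is the same product stopped at $l=s$. Summation by parts gives, for $s>k$,
\begin{equation}\label{eq:parts}
\ln E_s\rho_k(f)=m_s\Phi_sf-m_{k+1}\Phi_kf-\frac1K\sum_{k<l<s}\Phi_lf .
\end{equation}
The absolute values of these coefficients sum to at most $2$, whatever $K$ is.

The tree {\it tilted by $f$} is obtained by multiplying the probability by $\rho_0(f)$. By induction on the levels, $\Phi(f+g)-\Phi f$ equals $\Phi g$ computed on the tilted tree. The derivative of $\Phi_k$ at $f$ in the direction $g$ is $E_k[\rho_k(f)g]$. Hence
\begin{equation}\label{eq:lip}
|\Phi_kf-\Phi_kg|\leq e^{2c}E_k|f-g|\qquad\text{if } |f|,|g|\leq c .
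\end{equation}
Also, $\Phi$ is additive over functions on independent trees. Let $X_\mu$ be the random field $1/T_\mu$ on the tree tilted by $\ln T_\mu$. Then $0<X_\mu\leq1$ and
\begin{equation}\label{eq:IX}
I_w(\mu_1,\dots,\mu_r)=\E\,\Phi\ln(1+wX_{\mu_1}\cdots X_{\mu_r}).
\end{equation}

We use the following standard facts on Ruelle's cascades~\cite{cascades}. Let $(v_\alpha)$, $\alpha\in\mathbb N^{K-1}$, be the cascade weights with parameters $m_1,\dots,m_{K-1}$. Independently, run a copy $\omega_\alpha$ of the first $K-1$ levels of a tree along each branch $\alpha$. The copies coincide as long as the branches do, and are conditionally independent afterwards. With $\langle y\rangle=\sum_\alpha v_\alpha(E_{K-1}y)(\omega_\alpha)$,
\begin{equation}\label{eq:ruelle}
\Phi f=\E\ln\langle e^f\rangle .
\end{equation}
Likewise $\Phi_kf=\E\ln\langle e^f\rangle_k$, where $\langle\cdot\rangle_k$ refers to the tree conditioned on $\F_k$. It follows that $\Phi$ is convex and increasing, and that
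\begin{equation}\label{eq:second}
\left|\Phi(f+g)-\Phi f-E[\rho_0(f)g]\right|\leq\|g\|_\infty^2 .
\end{equation}

Draw $n$ branches independently from $v$, and let $\tau_{ll'}\in\{0,\dots,K-1\}$ be the number of levels shared by branches $l$ and $l'$. The array $\tau$ has the law of $\lfloor Kt\rfloor$, for an array $t$ that does not depend on $K$ and whose entries are uniform on $[0,1]$. Moments of brackets are given by
\begin{equation}\label{eq:moments}
\E\prod_{l=1}^n\langle y_l\rangle=\E_\tau E^\tau\prod_{l=1}^ny_l(\omega^l),
\end{equation}
where under $E^\tau$ the replicas $\omega^l$ of the tree branch according to $\tau$. Finally, let $c$ be a set of replicas, $l\in c$ and $l'\notin c$. By the Ghirlanda--Guerra identities,
\begin{equation}\label{eq:GG}
{\rm Prob}\left(\tau_{ll'}=k\ \big|\ \tau|_c\right)=\frac1{|c|K}
\end{equation}
for every $k<K$ that is smaller than all entries of $\tau|_c$.

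\subsection{Concavity of the node term}

The following inequality comes from the fact that a node uses at most one hyperedge.

\begin{lemma}\label{lem:concave}
For all trial measures, $V(\mu')\leq U(\mu)+\int I_y(\mu)\,\mu'(dy)$. In particular $U(\mu)\geq0$.
\end{lemma}

\begin{proof}
We have $\langle T_\mu\rangle=1+\sum\langle y\rangle$, and given $v$ the numbers $\langle y\rangle$ form a Poisson process. Put $G_\mu(s)=\int\E[1-e^{-s\langle y\rangle}\,|\,v]\,\mu(dy)$. The identity $\ln x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$ gives
$$V(\mu)=\E\int_0^\infty\frac{ds}se^{-s}\left(1-e^{-G_\mu}\right),\qquad
\int I_y(\mu)\,\mu'(dy)=\E\int_0^\infty\frac{ds}se^{-s}e^{-G_\mu}G_{\mu'} .$$
The claim is the tangent inequality for the concave function $1-e^{-G}$. Taking $\mu'=0$ gives $U\geq0$.
\end{proof}

\subsection{Measuring replica moments}\label{sec:probe}

Let $X$ be a field with values in $[0,1]$, and fix $\tau$. For a set $S$ of replicas, let $s(S)$ be the smallest entry of $\tau|_S$, with $s(S)=K$ for a singleton. Let $A_S$ be the conditional expectation of $\prod_{l\in S}X(\omega^l)$ given the $s(S)$ levels common to these replicas. It is a function on the original tree, determined by
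\begin{equation}\label{eq:A}
A_\emptyset=1,\qquad A_{\{l\}}=X,\qquad A_S=\prod_cE_{s(S)}A_c .
\end{equation}
The product is over the {\it children} $c$ of $S$, which are the classes of the relation $\tau_{ll'}>s(S)$. For $S=\{1,\dots,n\}$ we write $A(\tau)$.

Let $1/h$ be an integer dividing $K$. The {\it cell} $W$ of $\tau$ is the array $\lfloor\tau_{ll'}/hK\rfloor$. Its law does not depend on $K$. A cell is {\it proper} if none of its entries is zero, and improper cells have total probability at most $n^2h$. For a proper cell of positive probability, put
$$s_W=hK\min W-1,\qquad A_W=\E_\tau\left[E_{s_W}A(\tau)\ \big|\ \tau\in W\right].$$
For improper cells put $A_W=0$. When $n=1$ there is one cell, with $s_W=K$ and $A_W=X$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:round}
If $W$ is the cell of $\tau$, then $\E_\tau E|A(\tau)-A_W|=O(\sqrt h)$, with a constant that depends only on $n$.
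\end{lemma}

The averages $A_W$ can be read from the response to weak fields. For each pair of replicas choose a positive multiple $k_{ll'}\leq K$ of $hK$, and an independent fair sign $\zeta_{ll'}=\zeta_{l'l}$ revealed at level $k_{ll'}$. Set
\begin{equation}\label{eq:y}
y_{\bf x}=x_0+\sum_{l=1}^nx_l\prod_{l'\neq l}\zeta_{ll'} .
\end{equation}
Let $\varphi$ be smooth near $0$, and let $k<\min k_{ll'}$. By Eq.~(\ref{eq:moments}),
\begin{equation}\label{eq:read}
\partial_{x_1}\cdots\partial_{x_n}\,\E\,\varphi\left(\langle y_{\bf x}X\rangle_k\right)\Big|_{{\bf x}=0}
=\varphi^{(n)}(0)\ \E_\tau\Big[\prod_{l<l'}\mathbf 1\{\tau_{ll'}\geq k_{ll'}\}\ E_kA(\tau)\Big].
\end{equation}
The mixed derivative over a nonempty proper subset of $x_1,\dots,x_n$ vanishes, because some sign then appears exactly once.

Two remarks complete this formula. First, the indicator of a proper cell $W$ is a linear combination of the indicators in Eq.~(\ref{eq:read}), with all $k_{ll'}>s_W$. Second, all derivatives in ${\bf x}$ near $0$ are bounded uniformly in $K$ and $X$. The left side of Eq.~(\ref{eq:read}) is therefore uniformly approximated by a finite difference with $x_0=n\delta$ and $x_l\in\{0,\delta\}$, for a small rational $\delta$. At these points $y_{\bf x}$ is a field with rational values in $[0,1]$.

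Define
\begin{equation}
J_y(\mu)=\frac{d}{dx}I_{e^xy}(\mu)\Big|_{x=0}=\E\frac{\langle yX_\mu\rangle}{1+\langle yX_\mu\rangle}.
\end{equation}
Let $\Delta(\mu,\mu')$ be the supremum of $|I_w(\mu,\mu_2,\dots,\mu_r)-I_w(\mu',\mu_2,\dots,\mu_r)|$ over $r\leq d$, fields $w\leq B$ and trial measures $\mu_2,\dots,\mu_r$.

\begin{lemma}\label{lem:net}
Let $\e>0$.

(a) There are a finite set $\mathcal Y$ of fields with values in $[0,1]$ and a constant $c$ such that, for all $\mu$ and $\mu'$,
$$\Delta(\mu,\mu')\leq\e+c\sum_{y\in\mathcal Y}|J_y(\mu)-J_y(\mu')|.$$

(b) There are a finite set $\mathcal S$ of trial measures and a measurable map $\mu\mapsto\hat\mu\in\mathcal S$ such that $\Delta(\mu,\hat\mu)\leq2\e$ and $U(\hat\mu)\leq U(\mu)+\e$.
\end{lemma}

\begin{proof}
Approximate $\ln(1+u)$ by a polynomial on $[0,B]$. By Eqs.~(\ref{eq:IX}), (\ref{eq:ruelle}) and (\ref{eq:moments}), it suffices to bound $\E_\tau|R_\mu(\tau)-R_{\mu'}(\tau)|$ for finitely many $n$, where $R_\mu(\tau)=\E EA(\tau)$ for the field $X_\mu$. By Lemma~\ref{lem:round}, this is at most
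$$O(\sqrt h)+\sum_{W\ {\rm proper}}\left|\E_\tau\left[\mathbf 1_W(R_\mu-R_{\mu'})\right]\right|.$$
Choose $h$ small, and apply Eq.~(\ref{eq:read}) and the two remarks with $k=0$ and $\varphi(u)=u/(1+u)$. The fields $y_{\bf x}$ have depth $1/h$, so they do not depend on $\mu$ or $\mu'$. This proves (a).

For (b), divide $[0,1]^{\mathcal Y}$ into finitely many small boxes and classify $\mu$ by the box containing $(J_y(\mu))_y$. In each nonempty class choose an $\e$-minimizer of $U$, which is possible since $U\geq0$.
\end{proof}

\section{Independence of the cavity fields}\label{sec:indep}

\subsection{Perturbed systems}

We now follow a sequence of hosts with $\kappa\to0$. It is useful to allow the weight of a one-node hyperedge to be a field, taken from a fixed finite list. Each such hyperedge of the instance carries its own copy of the field. Then $Z$ is a function on a tree, and we set $F=\E\,\Phi\ln Z$. Equation~(\ref{eq:P}) keeps its meaning.

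Let $\mathcal A_K$ be the finite set of all fields with values in $\{0,1/K,\dots,1\}$ on the tree that reveals $K$ fair signs at each level. A {\it probe} is a one-node hyperedge with weight in $\mathcal A_K$. Each node receives a Poisson number of probes of each type, with mean $\lambda=1/(K|\mathcal A_K|)$. This changes $F$ by at most $N/K$. We let $K\to\infty$ through factorials, so slowly that
\begin{equation}\label{eq:slow}
\kappa\lambda^{-c}\to0\qquad\text{for every constant }c .
\end{equation}

Each node also receives an independent {\it status}: active, absent or split. The probability of being absent is at least a fixed $\theta>0$. The status and the probe numbers are the {\it marks} of the node. The {\it system} is obtained from the instance by two rules.
\begin{itemize}
\item Hyperedges containing an absent node are deleted, as are the probes of nodes that are not active.
\item A split node $i$ is removed from each hyperedge containing it, and the weight of that hyperedge is multiplied by an independent copy of $X_{\mu_i}$. The $\mu_i$ come from a fixed finite list. A hyperedge left with no node can be used freely.
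\end{itemize}

The tree of the system is the product of the trees of its fields, tilted by $\ln Z$. At its last level we also reveal a matching drawn from the Gibbs measure. Since $m_K=1$, multiplying the Boltzmann weights by $e^f$ increases $\Phi\ln Z$ by $\Phi f$, computed on this tree. Let $\eta_j$ be the indicator that node $j$ is active and is not covered by the matching. Adding a probe $y$ at $j$ multiplies the weights by $1+y\eta_j$.

A {\it star} consists of a root $Q$, which is a node or a hyperedge, and of a fixed number of hyperedges $b_q$, each attached at a node $i_q\in Q\cap b_q$. Its {\it sites} are the nodes of the sets $b_q\setminus\{i_q\}$. Stars are weighted by the counting measure for a root node and by $\Lambda$ for each hyperedge. Their total mass is $O(N)$. Those in which two sites coincide, or a site lies in $Q$, have mass $O(\kappa N)$ and are discarded.

Fix the shape of the star and number its sites $1,\dots,r$. For a function $f$ on the tree of the system in which all nodes of $Q$ are absent, put
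$$\|f\|=\frac1N\int_{\rm stars}\E E|f| .$$
We write $f\approx g$ when $\|f-g\|\to0$. Finally, fix a small $h$ with $1/h$ an integer, and let $k_0=hK-1$.

\subsection{Additivity of the free energy shifts}

\begin{lemma}\label{lem:add}
Let $k\geq k_0$, and let $u_j=\ln(1+y_j\eta_j)$, where each $y_j\in\mathcal A_K$ depends on fewer than $K$ signs, all revealed after level $k$. Then, uniformly in $k$ and in the $y_j$,
$$\Phi_k\sum_ju_j\approx\sum_j\Phi_ku_j .$$
\end{lemma}

\begin{proof}
We first show that changing a few marks at a well spread location cannot be detected. Let $\varpi$ be a measure of mass $O(1)$ on sets $S$ of at most $2d$ nodes, with $\varpi\{S\ni j\}=O(\kappa)$ for every $j$. At each node of $S$, either condition the node to be absent or add one probe of a given type. The likelihood ratio $\ell_S$ is a product of factors $\mathbf 1\{\text{absent}\}/{\rm Prob}(\text{absent})$ and $(\text{number of probes of that type})/\lambda$. Thus $\E\ell_S^2=O(\lambda^{-2d})$, and the ratios of disjoint sets are independent. For any signs $\sigma_S$, the variable $\int\sigma_S(\ell_S-1)\,d\varpi$ has second moment $O(\kappa\lambda^{-2d})$. By Eq.~(\ref{eq:slow}), uniformly over bounded functions $\Gamma$ of the system,
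\begin{equation}\label{eq:invisible}
\int\left|\E[\ell_S\Gamma]-\E\Gamma\right|\,\varpi(dS)=o(K^{-2}).
\end{equation}

We may assume $k<K$. Let $u$ and $u'$ be the sums of the $u_j$ over disjoint sets of sites $\Sigma$ and $\Sigma'$. By induction it suffices to prove $\Phi_k(u+u')\approx\Phi_ku+\Phi_ku'$ in two cases.

$(i)$ $\Sigma$ consists of the sites of one hyperedge $b_q$. With the rest of the star fixed, Eq.~(\ref{eq:invisible}) applies to $S=\Sigma$.

$(ii)$ $\Sigma'=\{j\}$, and $\Sigma$ consists of other sites of the same hyperedge $b_q$. With $j$ fixed, Eq.~(\ref{eq:invisible}) applies to $S=\Sigma\cup Q$. Indeed, a node $j'$ belongs to $S$ only if $b_q\ni j,j'$, or if $j'\neq i_q$ and $Q\ni i_q,j'$. Each possibility has mass $O(\kappa)$.

Multiply each $y_j$ by an independent fair switch in $\{0,1\}$; the result is still a probe. Let $z$ and $z'$ be the vectors of switches on $\Sigma$ and $\Sigma'$. For $p,p'\in\{0,1\}$, let $\Psi_{pp'}$ be the increase of $\Phi\ln Z$ due to all these probes when $z$ is revealed at level $k+p$ and $z'$ at level $k+p'$. Apply Eq.~(\ref{eq:invisible}) with $\Gamma$ the increase due to the probes on $\Sigma'$ alone. It shows that the integral of $\E\Psi_{pp'}$ is a function of $p$ plus a function of $p'$, up to $o(NK^{-2})$. Therefore
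\begin{equation}\label{eq:mixed}
\frac1N\int_{\rm stars}\E\left[\Psi_{10}+\Psi_{01}-\Psi_{11}-\Psi_{00}\right]=o(K^{-2}).
\end{equation}

We now bound the integrand from below. Let $g(z,z')=\Phi_k(u+u')$ for given values of the switches. It is bounded and $\F_k$-measurable. Write $m=m_k$ and $m'=m+1/K$, and let $\mathsf M^z_m g$ be $m^{-1}$ times the logarithm of the average of $e^{mg}$ over $z$. By Eq.~(\ref{eq:Phi}), $\Psi_{pp'}=\Phi g_{pp'}$, where
$$g_{00}=\mathsf M_m^{z}\mathsf M_m^{z'}g,\quad g_{10}=\mathsf M_m^{z'}\mathsf M_{m'}^{z}g,\quad g_{01}=\mathsf M_m^{z}\mathsf M_{m'}^{z'}g,\quad g_{11}=\mathsf M_{m'}^{z}\mathsf M_{m'}^{z'}g .$$
Let $\pi$ be the law of $(z,z')$ proportional to $e^{mg}$. The derivative of $g_{11}$ in $m'$, at $m'=m$, is $m^{-2}$ times the relative entropy of $\pi$ with respect to the uniform law. For $g_{10}$ and $g_{01}$ one gets the conditional relative entropies of $z$ given $z'$ and of $z'$ given $z$. As $m\geq h/2$, Taylor's formula yields
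$$g_{10}+g_{01}-g_{11}-g_{00}=\frac{{\rm Inf}_\pi(z;z')}{m^2K}+O(K^{-2}),$$
where ${\rm Inf}$ denotes mutual information. The four functions differ by $O(1/K)$, so Eq.~(\ref{eq:second}) gives
$$\Psi_{10}+\Psi_{01}-\Psi_{11}-\Psi_{00}=\frac{E\left[\rho_0(g_{00})\,{\rm Inf}_\pi(z;z')\right]}{m^2K}+O(K^{-2}).$$
The density $\rho_0(g_{00})$ is bounded below by Eq.~(\ref{eq:parts}). Hence Eq.~(\ref{eq:mixed}) implies $\|{\rm Inf}_\pi(z;z')\|=O(1/K)$. Finally, for the original probes without switches,
$$\Phi_k(u+u')-\Phi_ku-\Phi_ku'=\frac1m\ln\frac{\pi(\mathbf 1,\mathbf 1)\,\pi(\mathbf 0,\mathbf 0)}{\pi(\mathbf 1,\mathbf 0)\,\pi(\mathbf 0,\mathbf 1)} .$$
The right side vanishes for a product law, and all values of $\pi$ are bounded below. By Pinsker's inequality it is $O(\sqrt{{\rm Inf}_\pi(z;z')})$, which completes the proof.
\end{proof}

\subsection{From additivity to independence}

Let $\tilde\eta_j$ be the field $\eta_j$ on the tree of the system conditioned on $\F_{k_0}$. In accordance with our convention, $\tilde\eta_1,\dots,\tilde\eta_r$ live on {\it independent} copies of this conditioned tree. An error is called {\it negligible} if the upper limit of its norm along the sequence of hosts tends to $0$ with $h$.

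\begin{proposition}\label{prop:indep}
Let $\psi\geq1$ be a uniformly bounded function of $\eta_1,\dots,\eta_r$ and of further independent fields. It may depend on the star and on the marks. Then
$$\Phi\ln\psi(\eta_1,\dots,\eta_r)-E\,\Phi\ln\psi(\tilde\eta_1,\dots,\tilde\eta_r)$$
is negligible. Here $E$ averages over the first $k_0$ levels of the system.
\end{proposition}

\begin{proof}
Say that bounded functions $g_1,\dots,g_r$ {\it factorize} if
\begin{equation}\label{eq:fact}
E_t\prod_jE_{t_j}g_j\approx\prod_jE_tg_j\qquad\text{uniformly in }k_0\leq t\leq t_1,\dots,t_r\leq K .
\end{equation}
This property is preserved by fixed linear combinations in each argument and by uniform approximation. For each site choose a number of replicas and a proper cell $W_j$ of positive probability. Let $s_j=s_{W_j}\geq k_0$, and let $\bar A_j$ be the average $A_{W_j}$ for the field $\eta_j$. The first three steps show that the $\bar A_j$ factorize, also when some of them are replaced by $1$.

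{\it Step 1: densities.} Let $y_j$ be a fixed rational field of the form (\ref{eq:y}), with values in $[0,1]$ and signs revealed after level $s_j$. It belongs to $\mathcal A_K$ for large $K$. Put $u_j=\ln(1+y_j\eta_j)$ and $f_j=\Phi_{s_j}u_j$. For every set $\Sigma$ of sites, we claim that
\begin{equation}\label{eq:addf}
\Phi_k\sum_{j\in\Sigma}f_j\approx\sum_{j\in\Sigma}\Phi_kf_j\qquad\text{uniformly in }k\geq k_0 .
\end{equation}
We use induction on the number of $s_j$ exceeding $k$. Terms with $s_j\leq k$ are $\F_k$-measurable and can be taken out of both sides. Let $s$ be the smallest remaining $s_j$. The induction hypothesis and Lemma~\ref{lem:add} give
$$\Phi_s\sum f_j\approx\sum\Phi_su_j\approx\Phi_s\sum u_j .$$
Applying $\Phi_k$, then Eq.~(\ref{eq:lip}) and Lemma~\ref{lem:add} again, proves Eq.~(\ref{eq:addf}).

Write $\rho=\rho_{k_0}$. By Eqs.~(\ref{eq:parts}) and (\ref{eq:addf}), uniformly in $s\geq k_0$,
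$$\prod_{j\in\Sigma}E_s\rho(f_j)\approx E_s\,\rho\Big(\sum_{j\in\Sigma}f_j\Big).$$
The right side is a martingale in $s$. In $E_t\prod_jE_{t_j}\rho(f_j)$ we can therefore lower the largest levels $t_j$ to the next largest, and so on down to $t$. Thus the $\rho(f_j)$ factorize. The choice $y_j=0$ gives $\rho(f_j)=1$.

{\it Step 2: differentiation.} We have $\Phi_kf_j=\E\ln(1+\langle y_j\eta_j\rangle_{\min(k,s_j)})$. Insert this in Eq.~(\ref{eq:rho}) and take the mixed derivative of Eq.~(\ref{eq:read}). Since the lower mixed derivatives vanish, the derivative of $\rho(f_j)$ equals that of its logarithm. The two remarks after Eq.~(\ref{eq:read}) apply to $\rho(f_j)$ as well, by Eq.~(\ref{eq:parts}). They show that the functions
$$G_j=\sum_{k>k_0}m_k\left(E_k\bar A_j-E_{k-1}\bar A_j\right)$$
factorize, also when some are replaced by $1$.

{\it Step 3: inversion.} We have
$$E_{t_j}\bar A_j-E_t\bar A_j=\sum_{t<k\leq t_j}\frac{E_kG_j-E_{k-1}G_j}{m_k}.$$
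This is a linear combination of the $E_kG_j$ with $k\geq t$. Its coefficients sum to zero, and their absolute values sum to at most $2/h$. By Step 2, for every nonempty $\Sigma$,
$$E_t\prod_{j\in\Sigma}\left(E_{t_j}\bar A_j-E_t\bar A_j\right)\approx0 .$$
Expanding $\prod_jE_{t_j}\bar A_j$ around $\prod_jE_t\bar A_j$ shows that the $\bar A_j$ factorize.

{\it Step 4: replica moments.} Fix $n$ and sets $S_1,\dots,S_r\subset\{1,\dots,n\}$. We discard the arrays $\tau$ in improper cells, at a cost $O(h)$. Let $A^j_S$ be given by Eq.~(\ref{eq:A}) for the field $\eta_j$. Let $A^*_S$ obey the same recursion, starting from $A^*_{\{l\}}=\prod_{j:\,l\in S_j}\eta_j$. We claim that, for each cluster $S$ of the hierarchy defined by $\tau$,
\begin{equation}\label{eq:cluster}
A_S^*=\prod_jE_{s(S)}A^j_{S\cap S_j}
\end{equation}
up to an error whose norm, averaged over $\tau$, is $O(\sqrt h)+o(1)$.

This is exact for singletons. If it holds for the children $c$ of $S$, then up to such errors
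$$A^*_S=\prod_cE_{s(S)}\prod_jE_{s(c)}A^j_{c\cap S_j}=\prod_c\prod_jE_{s(S)}A^j_{c\cap S_j}=\prod_jE_{s(S)}A^j_{S\cap S_j}.$$
For the middle equality, replace each $A^j_{c\cap S_j}$ by its cell average using Lemma~\ref{lem:round}, apply Step 3, and replace it back. This proves Eq.~(\ref{eq:cluster}). One more application of the same argument, with $t=k_0$, gives
\begin{equation}\label{eq:product}
E^\tau\prod_j\prod_{l\in S_j}\eta_j(\omega^l)=E\prod_jE_{k_0}A^j_{S_j}
\end{equation}
up to a negligible error. The right side is the corresponding moment of the fields $\tilde\eta_j$, averaged over the first $k_0$ levels.

To conclude, use $\Phi\ln\psi=\E\ln\langle\psi\rangle$ and approximate the logarithm by a polynomial. Since $\eta_j\in\{0,1\}$, the function $\psi$ is multilinear in the $\eta_j$. By Eq.~(\ref{eq:moments}), each $\E\langle\psi\rangle^n$ is an average over $\tau$ of a combination of the moments (\ref{eq:product}), with bounded coefficients that are the same for $\eta$ and $\tilde\eta$.
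\end{proof}

We shall apply Proposition~\ref{prop:indep} to all the hyperedges of the instance that meet $Q$. They form a Poisson process, independent of the system in which $Q$ is absent. Their number has bounded mean, and each changes $\Phi\ln Z$ by a bounded amount. It therefore suffices to treat stars of bounded size. Hyperedges that meet $Q$ twice, or meet each other outside $Q$, contribute $O(\kappa N)$ in total.

\section{The cavity formula}\label{sec:formula}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
If $\kappa\to0$ and the $\mu_i$ belong to a fixed finite set, then $F(H)\leq\P(H,\boldsymbol\mu)+o(N)$.
\end{proposition}

\begin{proof}
Let each node be absent, active or split with probabilities $\theta$, $(1-\theta)t$ and $(1-\theta)(1-t)$. Let $F(t)$ be the free energy of the system. At $t=0$ the hyperedges do not interact. By Eq.~(\ref{eq:IX}),
$$F(1)=F(H)+O(\theta N)+o(N),\qquad F(0)=\int I_w(\mu_i:i\in a)\,d\Lambda+O(\theta N).$$

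The derivative $F'(t)$ is $1-\theta$ times the sum, over the nodes $i$, of the mean difference between making $i$ active and making it split. Start from the system in which $i$ is absent. For a hyperedge $b\ni i$, let $y_b$ be the product of its weight, of the fields $X$ of the split nodes of $b\setminus\{i\}$, and of the $\eta_j$ of the remaining nodes of $b\setminus\{i\}$. The probes at $i$ contribute $O(1/K)$ on average. Apart from them, the two shifts are
$$\Phi\ln\Big(1+\sum_by_b\Big)\qquad\text{and}\qquad\Phi\ln\prod_b(1+y_bX_b),$$
where the $X_b$ are independent copies of $X_{\mu_i}$.

By Proposition~\ref{prop:indep} we may replace $\eta$ by $\tilde\eta$. Given the system and its first $k_0$ levels, the $y_b$ then form a Poisson process of independent fields, with some intensity $\mu'$. The two shifts have means $V(\mu')$ and $\int I_y(\mu_i)\,\mu'(dy)$. By Lemma~\ref{lem:concave} their difference is at most $U(\mu_i)$. All estimates are uniform in $t$. Integrate over $t$, and let $\kappa$, $h$ and $\theta$ tend to zero in this order.
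\end{proof}

\subsection{Lower bound}

The cavity computation produces a random trial measure at each node, so we first relax the variational problem. For finitely supported laws $p_1,\dots,p_r$ on trial measures, let $g_w(p_1,\dots,p_r)$ be the minimum of the mean of $I_w(\mu_1,\dots,\mu_r)$ over all couplings of these laws. This function is symmetric, convex and Lipschitz in total variation. Put
\begin{equation}\label{eq:R}
\R(H,\mathbf p)=\sum_i\int U\,dp_i+\int g_w(p_i:i\in a)\,\Lambda(da,dw),\qquad\R(H)=\inf_{\mathbf p}\R(H,\mathbf p).
\end{equation}
Clearly $0\leq\R(H)\leq\P(H)=O(N)$.

\begin{proposition}\label{prop:lower}
If $\kappa\to0$, then $F(H)\geq\R(H)-o(N)$.
\end{proposition}

\begin{proof}
Include the probes in $\Lambda$, which can only increase $\R$. Let each node be active with probability $t$ and absent otherwise, and multiply the rate of each hyperedge $a$ by $t^{1-|a|}$. Let $F(t)$ be the free energy. Denote by $\mathcal V_i$ the mean shift due to activating $i$, and by $\mathcal I_{a,w}$ the mean shift due to adding $(a,w)$ when all its nodes are active. Then
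\begin{equation}\label{eq:ASS}
F'(t)=\sum_i\mathcal V_i-\int(|a|-1)\,\mathcal I_{a,w}\,d\Lambda
=\sum_i\Big(\mathcal V_i-\int_{a\ni i}\mathcal I_{a,w}\,d\Lambda\Big)+\int\mathcal I_{a,w}\,d\Lambda .
\end{equation}
We have $F(\theta)\geq0$ and $F(1)\geq F(1-\theta)-O(\theta N)$. It thus suffices to bound $F'(t)$ uniformly for $t\in[\theta,1-\theta]$. In this range Sec.~\ref{sec:indep} applies, with a larger $B$.

Consider a system in which $i$ is absent, together with its first $k_0$ levels. Let $\mu_i$ be the image of the measure $t^{1-|b|}\Lambda(db,dw)$, restricted to $b\ni i$, under
$$(b,w)\mapsto w\prod_{j\in b\setminus\{i\}}\tilde\eta_j .$$
Activating $i$ multiplies the Boltzmann weights by $T_i=1+\sum_{b\ni i}w_b\prod_{j\in b\setminus\{i\}}\eta_j$. Activating the nodes of $a$ multiplies them by $\prod_{i\in a}T_i$, or by $w+\prod_{i\in a}T_i$ if $(a,w)$ is added too. Proposition~\ref{prop:indep} therefore gives, with negligible errors,
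\begin{equation}
\begin{split}
\mathcal V_i&=\E\left[V(\mu_i)\ \big|\ i\text{ absent}\right],\\
\int_{a\ni i}\mathcal I_{a,w}\,d\Lambda&=\E\left[\int I_y(\mu_i)\,\mu_i(dy)\ \Big|\ i\text{ absent}\right],\\
\mathcal I_{a,w}&=\E\left[I_w(\mu_i:i\in a)\ \big|\ \text{all nodes of $a$ absent}\right].
\end{split}
\end{equation}
In the second line, $a$ is treated as one more hyperedge of a star with root $i$. The factor $t^{1-|a|}$ in $\mu_i$ compensates the probability that its other nodes are active.

Replace each $\mu_i$ by $\hat\mu_i$ from Lemma~\ref{lem:net}(b), and let $p_i$ be the law of $\hat\mu_i$ given that $i$ is absent. By Eq.~(\ref{eq:invisible}), conditioning also on the absence of $a\setminus\{i\}$ changes this law by $o(1)$ in total variation, after integration over $a\ni i$. The last line therefore involves a coupling whose marginals are nearly the $p_i$. Equation~(\ref{eq:ASS}) gives $F'(t)/N\geq\R(H,\mathbf p)/N-O(\e)$, up to a negligible error. Let $\kappa$, $h$, $\e$ and $\theta$ tend to zero in this order.
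\end{proof}

\subsection{Closing the gap}

The relaxed problem might gain by giving different trial measures to equivalent nodes, as if they formed sublattices. The convexity of the true free energy excludes this.

\begin{proposition}\label{prop:gap}
Every host with numerical weights satisfies $\R(H)=\P(H)$. If it is homogeneous, Eq.~(\ref{eq:hom}) holds.
\end{proposition}

\begin{proof}
Fix $H$ and $\e$, and take $\mathcal Y$ from Lemma~\ref{lem:net}(a). Form $H^+$ by adding, at every node and for every $y\in\mathcal Y$, one-node hyperedges of weight $y$ at rate $\delta=\e/|\mathcal Y|$. For all $\mathbf p$,
\begin{equation}\label{eq:plus}
\R(H,\mathbf p)\leq\R(H^+,\mathbf p)\leq\R(H,\mathbf p)+\e N .
\end{equation}

Given $\mathbf p$ and a large $n$, we build a host $\tilde H$ that covers $H^+$. It has $\lceil np_i(\mu)p_i(\mu')\rceil$ nodes with label $(i,\mu,\mu')$. Its hyperedges are produced at $n$ times the rate of those of $H^+$. For each $(a,w)$, draw two independent samples $(\mu_i)_{i\in a}$ and $(\mu'_i)_{i\in a}$ from a coupling that attains $g_w$, and pick for each $i\in a$ a uniform node with label $(i,\mu_i,\mu_i')$. The degrees of $\tilde H$ are bounded, and its codegree is $O(1/n)$.

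Any relaxed solution on $\tilde H$ gives one on $H^+$, by averaging over the node picked above $i$. Each node has weight at most $1/n$ in this average. Since $U\geq0$ and $g_w$ is convex, $\R(\tilde H)\geq n\R(H^+)$. By Proposition~\ref{prop:lower},
\begin{equation}\label{eq:coverlow}
F(\tilde H)\geq n\R(H^+)-o(n).
\end{equation}
On the other hand, the labels $\mu$ and $\mu'$ define two assignments of trial measures to the nodes of $\tilde H$. For each, the cavity functional equals $n\R(H^+,\mathbf p)+O(1)$.

At a node with label $(i,\mu,\mu')$, let $\sigma$ be the sign of $J_y(\mu')-J_y(\mu)$. For $x>0$, form $\tilde H_\pm$ by replacing each added weight $y$ with $e^{\pm x\sigma}y$. The function $\ln Z$ is convex in $x$, and $\Phi$ is convex and increasing. Hence
$$2F(\tilde H)\leq F(\tilde H_+)+F(\tilde H_-).$$
Bound the right side by Proposition~\ref{prop:upper}, using the labels $\mu$ for $\tilde H_+$ and $\mu'$ for $\tilde H_-$. The second derivative of $I_{e^xy}(\mu)=\E\ln(1+e^x\langle yX_\mu\rangle)$ is at most $1/4$. With Eq.~(\ref{eq:coverlow}), the limit $n\to\infty$ gives
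$$\delta x\sum_i\sum_{y\in\mathcal Y}\iint|J_y(\mu)-J_y(\mu')|\,p_i(d\mu)p_i(d\mu')\leq2\left[\R(H^+,\mathbf p)-\R(H^+)\right]+\frac{\delta x^2|\mathcal Y|N}4 .$$
Since $x$ is arbitrary, the double sum tends to zero along any minimizing sequence for $\R(H^+,\cdot)$. By Lemma~\ref{lem:net}(a), far enough along the sequence, $\iint\Delta\,dp_i\,dp_i\leq2\e$ for every $i$.

Choose $\mu_i$ in the support of $p_i$ so as to minimize $U(\mu)+B\int\Delta(\mu,\mu')\,p_i(d\mu')$. The minimum is at most $\int U\,dp_i+2B\e$. Changing the arguments of $I_w$ one at a time gives
$$\P(H,\boldsymbol\mu)\leq\R(H,\mathbf p)+2B\e N .$$
With Eq.~(\ref{eq:plus}) we get $\P(H)\leq\R(H)+(2B+1)\e N$, and $\e$ is arbitrary.

If $H$ is homogeneous, replacing all $p_i$ by their average does not increase $\R(H^+,\mathbf p)$, by the symmetry and convexity of $g_w$. We can then take all $p_i$ equal, and hence all $\mu_i$ equal.
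\end{proof}

By Lemma~\ref{lem:net}(b), restricting the $\mu_i$ to a finite set that does not depend on the host costs $O(\e N)$. Propositions~\ref{prop:upper}, \ref{prop:lower} and \ref{prop:gap} therefore give $F(H)=\P(H)+o(N)$ along every sequence with $\kappa\to0$. This proves Theorem~\ref{th:formula}.

\section{Locality}\label{sec:local}

We now prove Theorem~\ref{th:local}. If $\Lambda\{a\ni i,j\}\geq\delta$ for some $j\neq i$, then with probability at least $1-(1+\delta)e^{-\delta}$ two hyperedges contain both $i$ and $j$. As the limit is a hypertree, there are $o(N)$ such nodes $i$. This remains true when $\delta\to0$ slowly. Deleting their hyperedges changes $F$ by $o(N)$. It does not change the local limit, because neighborhoods of fixed depth have bounded mean size. We may thus assume $\kappa\to0$, so that $F(H)=\R(H)+o(N)$.

\subsection{Types of nodes}

Let $\mathcal T_0$ be a single point. Let $\mathcal T_{r+1}$ be the set of measures of mass at most $B$ on pairs made of a weight and a multiset of at most $d-1$ elements of $\mathcal T_r$. These spaces are compact for the weak topology. The {\it type} $\vartheta_{r+1}(i)$ of a node is the image of $\Lambda$, restricted to $a\ni i$, under
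$$(a,w)\mapsto\left(w,\{\vartheta_r(j):j\in a\setminus\{i\}\}\right).$$
The type $\vartheta_r(i)$ is a continuous function of $\vartheta_{r+1}(i)$.

A type $\vartheta\in\mathcal T_r$ generates a random weighted hypertree of depth $r$. The hyperedges at the root form a Poisson process of intensity $\vartheta$, and their other nodes reproduce independently according to their types. Let $\pi_\vartheta$ be the law of this hypertree with the types erased. It is continuous in $\vartheta$. In an exploration of the instance, hyperedges joining two given visited nodes have rate at most $\kappa$. The neighborhood of $i$ therefore has law $\pi_{\vartheta_r(i)}$ up to $o(1)$ in total variation, uniformly in $i$.

\begin{lemma}\label{lem:types}
For each $r$, the empirical distribution of the $\vartheta_r(i)$ converges weakly, and its limit is determined by the local limit.
\end{lemma}

\begin{proof}
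It suffices to show that the functions $\vartheta\mapsto\int\phi\,d\pi_\vartheta$, with $\phi$ bounded and continuous, are dense in $C(\mathcal T_r)$. This is clear for $r=0$; assume it for $r$. Call a {\it branch} a hyperedge at the root together with the hypertrees below it. Let $\chi$ be a continuous function of a weight and a multiset of types in $\mathcal T_r$. By approximation with symmetrized sums of products, $\chi$ is uniformly close to the conditional mean of a bounded continuous function $\phi$ of the branch.

For $\vartheta\in\mathcal T_{r+1}$, the formula for Poisson factorial moments now shows that $\prod_{l=1}^n\int\chi_l\,d\vartheta$ is uniformly close to the mean of $\sum\prod_l\phi_l(b_l)$, where the sum is over distinct branches $b_1,\dots,b_n$. This sum can be truncated uniformly, as the number of branches is Poisson with mean at most $B$. Such products span a dense subalgebra of $C(\mathcal T_{r+1})$, by the Stone--Weierstrass theorem.
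\end{proof}

\subsection{Local minimization}

Fix $\e$, and restrict the $p_i$ in Eq.~(\ref{eq:R}) to the simplex of laws on the finite set $\mathcal S$ of Lemma~\ref{lem:net}. This changes $\R(H)$ by $O(\e N)$. Next replace $g_w(p)$ by
$$\min_q\left[g_w(q)+|p-q|^2/2\delta\right],$$
where $q$ ranges over the product of simplices. For small $\delta$ this costs another $\e N$. The new function is symmetric, convex and differentiable. It and its gradient are bounded and jointly continuous in $(w,p)$.

Run $R$ steps of projected gradient descent on the resulting convex functional, with step $R^{-1/2}$, starting with all $p_i$ uniform. The squared diameter of the domain and the squared norm of the gradient are both $O(N)$. By the standard estimate for this method, the best iterate is within $O(N/\sqrt R)$ of the minimum.

By induction, the value of $p_i$ after $s$ steps is a continuous function of $\vartheta_s(i)$, and this function does not depend on the host. Share the contribution of each hyperedge equally among its nodes. The value of the functional at step $s$, divided by $N$, is then the empirical mean of a continuous function of $\vartheta_{s+1}(i)$. By Lemma~\ref{lem:types} it converges to a number determined by the local limit. Letting $R\to\infty$ and then $\e\to0$, we obtain the same conclusion for $F(H)/N$.

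Adding one hyperedge changes $\ln Z$ by at most $\ln(1+B)$. The Poincar\'e inequality for Poisson processes gives ${\rm Var}\ln Z=O(N)$, so $N^{-1}\ln Z$ converges in probability. Finally, let $Z_\beta$ be the partition function with weights $e^{\beta w}$. Then
\begin{equation}\label{eq:zero}
0\leq\frac1\beta\ln Z_\beta-\max_\M\sum_{a\in\M}w_a\leq\frac{\ln2}\beta\times(\text{number of hyperedges}).
\end{equation}
The mean number of hyperedges is at most $BN$, and letting $\beta\to\infty$ completes the proof of Theorem~\ref{th:local}.

The Corollary follows from Theorem~\ref{th:formula}, the variance bound and Eq.~(\ref{eq:zero}). Indeed, keeping hyperedges with probability $c/D$ and drawing them at Poisson rate $c/D$ can be coupled so as to differ by $O(N/D)$ hyperedges on average.

\section{From partial to perfect matchings}\label{sec:perfect}

It remains to prove Theorem~\ref{th:mimp}. We treat both problems together. Let $N$ be the total number of nodes, $n=N/d$, and $D$ the number of hyperedges containing a node, which is $M^{d-1}$ or $\binom{N-1}{d-1}$. Multiply the costs by $D$, call them $\xi_a$, and let $\mathcal E$ be the minimal rescaled cost. We must show that $\mathcal E/n\to\gamma_d$ in $L^1$. We start with exponential costs.

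\subsection{Finite chemical potential}

Define
$$\mathcal E_L=\min_\M\Big[\sum_{a\in\M}\xi_a+L(n-|\M|)\Big]=nL-\max_\M\sum_{a\in\M}(L-\xi_a).$$
Clearly $\mathcal E_L\leq\mathcal E$. View $\xi_a$ as the first point of a Poisson process of rate $1/D$. The points below $L$, with weights $e^{\beta(L-\xi)}$, form an instance of a homogeneous host with $\kappa=O(1/N)$. Theorem~\ref{th:formula}, the variance bound and Eq.~(\ref{eq:zero}) show that $\mathcal E_L/n$ converges in $L^1$. Its limit is the supremum in Eq.~(\ref{eq:gamma}) at fixed $L$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\limsup\E\,\mathcal E/n\leq\gamma_d<\infty .
\end{equation}

\subsection{Completion}

A random set $S$ is {\it $q$-spread} if ${\rm Prob}(S\supset S')\leq q^{|S'|}$ for every $S'$. We use Theorem~1.7 of Ref.~\cite{FKNP}, in the version for exponential costs noted there:

\begin{quote}
If $S$ is $q$-spread and $|S|\leq\ell$, and the elements have independent exponential costs of mean $1$, then the cheapest set in the support of $S$ has mean cost $O(\ell q)$, with a universal constant.
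\end{quote}

A uniform perfect matching is $O(1/D)$-spread. Thus $\E\,\mathcal E=O(n)$ and $\gamma_d<\infty$. If $L\to\infty$ slowly, the minimizer of $\mathcal E_L$ has mean cost at most $(\gamma_d+o(1))n$ and leaves $o(n)$ nodes uncovered on average.

Fix a small $\delta$ and put $\e=\delta^2$. Write each $\xi_a$ as the minimum of three independent exponential variables, of rates $(1-2\delta)/D$, $\delta/D$ and $\delta/D$. Choose a uniform set $R$ of $d\lfloor\e n\rfloor$ nodes, balanced between the parts in the $d$-partite case.

With the first costs, construct as above a nearly perfect matching of the nodes outside $R$. Its mean cost is at most $(\gamma_d+O(\delta)+o(1))n$. Suppose that it leaves $k\leq\e n/4$ of these nodes uncovered. We cover them by disjoint hyperedges whose other nodes lie in $R$. A sequential uniform choice is $O(\e^{1-d}/D)$-spread, so with the second costs this can be done at mean cost $O(k\e^{1-d}/\delta)$. If $k>\e n/4$, which has probability $o(1)$, we use instead the best perfect matching outside $R$ for the second costs. In either case we obtain a matching $\M_R$ whose uncovered nodes all lie in $R$ and number at least $|R|/2$. Its cost $Y_R$ satisfies
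$$\E Y_R\leq(\gamma_d+O(\delta)+o(1))n .$$

Now fix the first two families of costs, and keep $R$ random. Let $S$ be a uniform perfect matching of the nodes left uncovered by $\M_R$. A matching $S'$ can be contained in $S$ only if its $d|S'|$ nodes lie in $R$. Hence
$${\rm Prob}(S\supset S')\leq\e^{d|S'|}\left[O(\e^{1-d}/D)\right]^{|S'|}=\left[O(\e/D)\right]^{|S'|}.$$
By Markov's inequality, with probability at least $\delta/2$ the cost $Y_R$ is at most $1+\delta$ times its mean over $R$. Conditioned on this event, $S$ is $O(\e/\delta D)$-spread, and it has at most $\e n$ elements. For the third costs, the cheapest set in its support has mean cost $O(\e^2n/\delta^2)=O(\delta^2n)$. Together with a corresponding $\M_R$, this set forms a perfect matching. Thus $\E\,\mathcal E\leq(\gamma_d+O(\delta)+o(1))n$, which proves Eq.~(\ref{eq:goal}).

Uniform costs are obtained from exponential ones by the map $c\mapsto1-e^{-c}\leq c$. This can only decrease $\mathcal E$, and it changes $\mathcal E_L$ by $o(n)$. Both bounds therefore persist, and Theorem~\ref{th:mimp} is proved.

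\section{Conclusion}

The hierarchical cavity method gives the exact free energy of matchings in sparse random hypergraphs with independent hyperedges, provided that sizes, weights and mean degrees are bounded and codegrees are small. The result depends only on the local limit. No decay of correlations is assumed, so this locality holds whether or not the system is glassy. The proof uses the independence of the cavity fields in a weakly perturbed system, together with two opposite convexity properties: the node term is concave in the intensity of its incoming fields, and the free energy is convex in the logarithms of the weights.

For the original $d$-index problems, the conjecture of Ref.~\cite{MMR} becomes a statement about the variational problem (\ref{eq:gamma}) alone, namely that no hierarchy improves on the best RS bound. We have not proved this statement, in particular for $d=3$. Our argument also gives no useful rate of convergence. On a general host it says nothing about perfect matchings, whose existence can be prevented by global obstructions such as divisibility.

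\appendix

\section{Rounding the branching levels}\label{app}

We prove Lemma~\ref{lem:round}. We may assume $n\geq2$. Improper cells contribute at most $n^2h$, so we consider only proper ones. For $k\geq hK$, let $k^-=hK\lfloor k/hK\rfloor-1$. Let $A^-_S$ be defined by Eq.~(\ref{eq:A}) with $E_{s(S)}$ replaced by $E_{s(S)^-}$. This is the replica moment for the array $(\tau_{ll'}^-)$. In particular, $A^-=A^-_{\{1,\dots,n\}}$ depends on $\tau$ only through its cell $W$, and is $\F_{s_W}$-measurable.

All these functions lie in $[0,1]$. Therefore
$$E|A_S-A_S^-|\leq\sum_cE\left|\left(E_{s(S)}-E_{s(S)^-}\right)A_c\right|+\sum_cE|A_c-A_c^-| .$$
Iterating, $E|A(\tau)-A^-|$ is bounded by a sum of terms $E|(E_k-E_{k^-})A_c|$, one for each cluster $c$ other than the whole set, where $k<s(c)$ is the branching level of its parent.

Fix a set $c$ and condition on $\tau|_c$, which determines $A_c$. By Eq.~(\ref{eq:GG}), the probability that $c$ is a cluster whose parent branches at level $k$ is at most $1/K$. The martingale $E_kA_c$ has orthogonal increments, with total variance at most $1$. Each increment appears in at most $hK$ of the differences $(E_k-E_{k^-})A_c$. Hence
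$$\frac1K\sum_{k=hK}^{K-1}E\left|(E_k-E_{k^-})A_c\right|^2\leq h .$$
The Cauchy--Schwarz inequality and a sum over $c$ give $\E_\tau E|A(\tau)-A^-|\leq2^n\sqrt h$, the average being restricted to proper cells. Finally, $A_W-A^-$ is a conditional average of $A(\tau)-A^-$, so it obeys the same bound. This proves the lemma.

\begin{thebibliography}{99}

\bibitem{MP85} M. M\'ezard and G. Parisi, J. Physique Lett. {\bf 46}, L771 (1985); Europhys. Lett. {\bf 2}, 913 (1986).

\bibitem{Aldous} D. Aldous, Random Struct. Algorithms {\bf 18}, 381 (2001).

\bibitem{EL} G. Elek and G. Lippner, Proc. Amer. Math. Soc. {\bf 138}, 2939 (2010).

\bibitem{BLS} C. Bordenave, M. Lelarge and J. Salez, Probab. Theory Relat. Fields {\bf 157}, 183 (2013).

\bibitem{MMR} O. C. Martin, M. M\'ezard and O. Rivoire, {\it Random multi-index matching problems}, arXiv:cond-mat/0507180 (2005); see also arXiv:cond-mat/0407623 (2004).

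\bibitem{MP01} M. M\'ezard and G. Parisi, Eur. Phys. J. B {\bf 20}, 217 (2001).

\bibitem{Bollobas} B. Bollob\'as, Proc. Amer. Math. Soc. {\bf 83}, 433 (1981).

\bibitem{Wastlund} J. W\"astlund, Ann. Math. {\bf 175}, 1061 (2012).

\bibitem{Shkrob} J. Shkrob, {\it Free energy of the bipartite random assignment problem}, arXiv:2611.30801 (2026).

\bibitem{nibble} V. R\"odl, European J. Combin. {\bf 6}, 69 (1985); N. Pippenger and J. Spencer, J. Combin. Theory Ser. A {\bf 51}, 24 (1989).

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan and J. Park, Ann. Math. {\bf 194}, 475 (2021); arXiv:1910.13433.

\bibitem{OpenAI} OpenAI, {\it The M\'ezard--Parisi formula for diluted spin glasses}, preprint, github.com/openai/math (2026).

\bibitem{Panchenko26} D. Panchenko, {\it The M\'ezard--Parisi formula}, arXiv:2610.39545 (2026); {\it The M\'ezard--Parisi formula for diluted Potts models}, arXiv:2611.20345 (2026).

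\bibitem{FdS} {\it The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities}, arXiv:2612.20232 (2026).

\bibitem{Guerra} F. Guerra, Commun. Math. Phys. {\bf 233}, 1 (2003).

\bibitem{FL} S. Franz and M. Leone, J. Stat. Phys. {\bf 111}, 535 (2003).

\bibitem{PT} D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields {\bf 130}, 319 (2004).

\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B {\bf 68}, 214403 (2003).

\bibitem{Mourrat} J.-C. Mourrat, Probab. Math. Phys. {\bf 2}, 281 (2021).

\bibitem{AC} M. Aizenman and P. Contucci, J. Stat. Phys. {\bf 92}, 765 (1998).

\bibitem{pinning} A. Montanari, Eur. Trans. Telecommun. {\bf 19}, 385 (2008); A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, Adv. Math. {\bf 333}, 694 (2018).

\bibitem{types} J. Greb\'{\i}k and I. Rocha, Combinatorica {\bf 42}, 365 (2022); J. Hladk\'y, E. K. Hng and A. M. Limbach, {\it Graphon branching processes and fractional isomorphism}, preprint (2024).

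\bibitem{Kann} V. Kann, Inform. Process. Lett. {\bf 37}, 27 (1991).

\bibitem{FS} A. Frieze and G. Sorkin, Random Struct. Algorithms {\bf 46}, 160 (2015).

\bibitem{Vontobel} P. O. Vontobel, IEEE Trans. Inform. Theory {\bf 59}, 6018 (2013).

\bibitem{KMW} F. Kuhn, T. Moscibroda and R. Wattenhofer, {\it The price of being near-sighted}, in Proc. 17th ACM-SIAM Symposium on Discrete Algorithms (2006).

\bibitem{cascades} D. Ruelle, Commun. Math. Phys. {\bf 108}, 225 (1987); E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. {\bf 197}, 247 (1998); D. Panchenko, {\it The Sherrington--Kirkpatrick Model} (Springer, 2013), Chap.~2.

\end{thebibliography}

\end{document}
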